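\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[a4paper,margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conj}[thm]{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{The Two-Thirds Rate of Efficient Lifelong Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study lifelong regression on arbitrary bounded data: $T$ tasks of $m$ examples arrive online, and the learner competes with the best dictionary of $K$ atoms. Treating the tasks separately gives compound regret $\sqrt{K/m}$. We give a deterministic polynomial-time algorithm with regret $O(K^{1/3}m^{-2/3}+\sqrt{K/(mT)})$, with no logarithmic factor and no dependence on the dimension. This rate is minimax optimal when $m\le K^2$ or $T\le (Km)^{1/3}$. Elsewhere, unlimited computation can replace its first term by $K\log(m)/m$. We show that, as long as $T$ is polynomially below $K^2$, no learner of low degree improves on our rate by more than a constant, and that the same holds for all polynomial-time learners under a low-degree conjecture.
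\end{abstract}

\section{INTRODUCTION}

A learner that has solved many related problems should need fewer examples for the next one. Alquier, Mai and Pontil \cite{AMP} made this precise for adversarial data. Their meta-algorithm, EWA-LL, eventually performs as well as the within-task algorithm would with the best representation. For a dictionary of $K$ atoms and the square loss, this lowers the regret from $\sqrt{K/m}$ to about $K/m$, where $m$ is the length of a task. However, EWA-LL samples from a non-convex Gibbs distribution, and its authors singled out efficient algorithms as the main open question.

Efficient methods have since been analysed in two settings. Methods that learn a bias or a trace-bounded covariance need few assumptions \cite{MP13,Den18,Bul19,Den19,Kho19}. Their bounds improve on separate learning for favourable data, but remain of order $m^{-1/2}$ in the worst case. Faster rates are known for i.i.d.\ samples, under eigenvalue decay \cite{You18} or in well-specified models with regular designs \cite{TJJ21,DDF26}. To our knowledge, no efficient lifelong learner was known to improve the exponent of $m$ on arbitrary data.

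The purpose of this paper is to show that such an improvement is possible and to identify its limit. Our algorithm stretches the representation along the solution of each finished task. We call it \emph{space dilation for lifelong learning}, or SD-LL. Up to constants, the rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
Tasks learned separately & $\sqrt{K/m}$\\
SD-LL & $(K/m^2)^{1/3}+\sqrt{K/(mT)}$\\
Minimax, up to a factor $\log m$ & $\min\{K/m,(K/m^2)^{1/3}\}+\sqrt{K/(mT)}$
\end{tabular}
\end{center}
We then construct tasks on which the middle line cannot be improved by low-degree methods when $T$ is polynomially below $K^2$. For example, with $m=K^3$ and $T$ slightly below $K^2$, the three lines are $K^{-1}$, $K^{-5/3}$ and nearly $K^{-2}$. The lower bound is unconditional for low-degree learners. Its extension to all polynomial-time learners rests on a conjecture, and for $T\gg K^2$ our upper and lower bounds need not match.

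Several ingredients have precedents. Building a representation from past solutions goes back to \cite{BBV15,CLV22}, for realizable tasks with log-concave inputs. Our update has the form of Shor's space dilation \cite{Shor}. The lower bound uses the low-degree method \cite{Hop18,KWB22}. The hard instance is inspired by quiet planting \cite{BKW20} and by the vector-in-subspace problem, whose harmonic analysis is due to \cite{KR11}; invariant theory is also used for low-degree bounds in \cite{KMW24}. Computational gaps were previously known for sparse regression \cite{ZWJ14} and for multitask learning of a Boolean class \cite{Bai23}.

Section \ref{s:pb} states the problem. Section \ref{s:alg} presents SD-LL and its general bound, which Section \ref{s:app} applies to dictionaries, kernels and learning-to-learn. Sections \ref{s:stat} and \ref{s:comp} give the statistical and computational limits. The longer proofs are in Appendix \ref{s:proofs}.

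\section{PROBLEM}\label{s:pb}

We use the online-within-online protocol of \cite{AMP}. At step $i\le m$ of task $t\le T$, the learner receives $x_{t,i}\in\R^d$ with $\|x_{t,i}\|\le1$, predicts $\hat y_{t,i}$, and then sees $y_{t,i}$. It pays $\hat\ell_{t,i}=\ell(\hat y_{t,i},y_{t,i})$, where $\ell$ is real-valued and convex in its first argument. Let $X_t$ be the $m\times d$ matrix of inputs of task $t$, and put
\[
L_t(w)=\sum_{i=1}^m\ell(\langle w,x_{t,i}\rangle,y_{t,i}).
\]

A dictionary is a $K\times d$ matrix $D$ whose rows, the atoms, have norm one. Let $\mathcal W$ be the set of sequences $(D^\top\theta_1,\dots,D^\top\theta_T)$, where $D$ is a dictionary and $\|\theta_t\|\le B$. The compound regret is
\[
\Reg=\frac1{mT}\Bigl[\sum_{t,i}\hat\ell_{t,i}-\inf_{(w_t)\in\mathcal W}\sum_{t}L_t(w_t)\Bigr].
\]
We write $\Reg^{\rm conv}\ge\Reg$ for the same quantity with $\mathcal W$ replaced by its convex hull.

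Only the comparator is restricted to $K$ atoms. Our learner fixes its representation before each task, but that representation has full rank. By the \emph{standard setting} we mean the square loss $\ell(\hat y,y)=(\hat y-y)^2$ with $|y|\le1$, $B=1$, $K\le m$ and $m\ge2$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Running times count real arithmetic operations.

\section{ALGORITHM}\label{s:alg}

\subsection{SD-LL Algorithm}

A representation is a map $x\mapsto S^{1/2}x$ with $S\succ0$. The within-task algorithm may be any procedure which, for some fixed $a>0$ and for all $S$ and $w$, satisfies
\begin{equation}\label{e:within}
\sum_{i=1}^m\hat\ell_{t,i}\le L_t(w)+a\,w^\top S^{-1}w+a\log\det(I+X_tSX_t^\top).
\end{equation}

\begin{algorithm}[H]
\caption{SD-LL}
\begin{description}
\item[Input] A scale $\zeta>0$, a block length $N\le T$, and a within-task algorithm satisfying \eqref{e:within}.
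\item[Loop] For $t=1,\dots,T$
\begin{description}
\item[i] If $N$ divides $t-1$, set $S_t=\zeta I$. Otherwise set $S_t=S_{t-1}^+$.
\item[ii] Run the within-task algorithm with $S_t$.
\item[iii] Compute $\hat w_t=\arg\min_w\{L_t(w)+a\,w^\top S_t^{-1}w\}$ and
\[
S_t^+=S_t+\frac{\hat w_t\hat w_t^\top}{\hat w_t^\top S_t^{-1}\hat w_t}
\qquad(S_t^+=S_t\text{ if }\hat w_t=0).
\]
\end{description}
\end{description}
\end{algorithm}

Put $z_t=S_t^{-1}\hat w_t$. As a function of $S$, the minimum in step {\bf iii} has gradient $-az_tz_t^\top$ at $S_t$. The update is therefore a normalized gradient step in the affine-invariant metric on positive matrices. No past example is stored. Between tasks, the learner keeps only the rank-one terms of $S_t-\zeta I$, of which there are fewer than $N$.

\subsection{Bounding the Regret}

\begin{thm}\label{t:main}
Under \eqref{e:within}, on every data sequence SD-LL satisfies
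\[
\Reg^{\rm conv}\le\frac am\Bigl[\frac{4B^2K}{\zeta N}+\frac1T\sum_{t=1}^T\log\det(I+\zeta X_tX_t^\top)+\frac{(N-1)\log2}{2}\Bigr].
\]
\end{thm}

Up to a constant, the first two terms are the bound for separate learning with the squared norm of the comparator divided by $N$. The third term is the cost of this reduction.

\begin{proof}
Let $\omega_t=\langle z_t,\hat w_t\rangle$. By optimality, $-2az_t$ is a subgradient of $L_t$ at $\hat w_t$. Hence $L_t(\hat w_t)\le L_t(w_t)+2a\langle z_t,w_t\rangle-2a\omega_t$ for any $w_t$. Applying \eqref{e:within} at $\hat w_t$ gives
\begin{equation}\label{e:task}
\frac1a\Bigl[\sum_i\hat\ell_{t,i}-L_t(w_t)\Bigr]\le2\langle z_t,w_t\rangle-\omega_t+\log\det(I+X_tS_tX_t^\top).
\end{equation}
If $\hat w_t\ne0$, the rank-one update formulas give
\[
(S_t^+)^{-1}=S_t^{-1}-\frac{z_tz_t^\top}{2\omega_t},\qquad\det S_t^+=2\det S_t .
\]
Take $w_t=D^\top\theta_t$ and let $\Psi(S)=\tr(DS^{-1}D^\top)\ge0$. Then
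\[
2\langle z_t,w_t\rangle-\omega_t\le\frac{\langle z_t,w_t\rangle^2}{\omega_t}\le\frac{B^2\|Dz_t\|^2}{\omega_t}=2B^2\bigl[\Psi(S_t)-\Psi(S_t^+)\bigr].
\]
Both ends of this chain vanish if $\hat w_t=0$. Within a block the right side telescopes, starting from $\Psi(\zeta I)=K/\zeta$. There are at most $2T/N$ blocks, so
\[
\sum_t\bigl(2\langle z_t,w_t\rangle-\omega_t\bigr)\le\frac{4B^2KT}{\zeta N}.
\]
The left side is affine in $(w_t)$, so this bound extends to the convex hull of $\math W$.

Finally, suppose that $j$ tasks precede $t$ in its block. Since $S_t\succeq\zeta I$,
\[
\det(I+X_tS_tX_t^\top)=\det(S_t/\zeta)\det(\zeta S_t^{-1}+\zeta X_t^\top X_t)\le2^j\det(I+\zeta X_tX_t^\top).
\]
The average of $j$ over all tasks is at most $(N-1)/2$. Summing \eqref{e:task} completes the proof.
\end{proof}

\subsection{Examples of Within Task Algorithms}

For the square loss with $|y|\le1$, the Vovk--Azoury--Warmuth forecaster on the features $S^{1/2}x$ satisfies \eqref{e:within} with $a=1$ \cite{Vovk,AW}. Working with Gram matrices, SD-LL then uses $O(m(m+N)(m+d))$ operations per task.

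For the logistic loss, Bayesian prediction with prior $\mathcal N(0,4S)$ satisfies \eqref{e:within} with $a=1/2$ \cite{KSF}. Its predictions are integrals against a log-concave density.

\section{APPLICATIONS}\label{s:app}

\subsection{Dictionary Learning}

\begin{cor}\label{c:dict}
With $N=\min\{T,\lceil4(B^2Km)^{1/3}\rceil\}$ and $\zeta=2B\sqrt{K/(Nm)}$, SD-LL satisfies
\[
\Reg\le\Reg^{\rm conv}\le4a\Bigl[\Bigl(\frac{B^2K}{m^2}\Bigr)^{1/3}+B\sqrt{\frac K{mT}}\Bigr].
\]
\end{cor}
\begin{proof}
Since $\log\det(I+\zeta X_tX_t^\top)\le\zeta m$, the bracket in Theorem \ref{t:main} is at most $4B\sqrt{Km/N}+(N-1)/2$. Substitute the value of $N$.
\end{proof}

For comparison, EWA-LL with online gradient descent within tasks has a bound of order $B\sqrt{K/m}+\sqrt{Kd/T}\log T$ \cite[Corollary 4.4]{AMP}. For the square loss, Corollary \ref{c:dict} improves the dependence on $m$ in both terms and removes the dimension.

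\subsection{Atoms in a Kernel Space}

SD-LL uses only inner products, and its analysis takes place in the span of the data. It therefore applies to atoms in a reproducing kernel Hilbert space.

\begin{cor}
Suppose that the $j$-th eigenvalue of every $X_tX_t^\top/m$ is at most $j^{-\nu}$, where $\nu>1$. Let $N=\lceil(B^2Km)^{1/(\nu+2)}\rceil\le T$ and $\zeta=N^\nu/m$. Then $\Reg\le C_\nu\,aN/m$, where $C_\nu$ depends only on $\nu$.
\end{cor}
\begin{proof}
In Theorem \ref{t:main}, the first term is at most $4N$, and each log-determinant is at most $\int_0^\infty\log(1+(N/s)^\nu)\,ds=C_\nu'N$.
\end{proof}

Separate learning, which is the case $N=1$, gives the exponent $1/(\nu+1)$ in place of $1/(\nu+2)$. In these bounds, transfer is worth one extra order of eigenvalue decay.

\subsection{Learning-to-Learn}

Let the tasks be i.i.d.\ samples from distributions $P_1,\dots,P_T$, themselves drawn independently from an environment $Q$. Choose $t\le T$ and $i\le m$ uniformly. Given a new task $P\sim Q$, let $\hat f$ be the predictor obtained by running the within-task algorithm with $S_t$ on $i-1$ examples from $P$.

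\begin{cor}
With the parameters of Corollary \ref{c:dict}, the excess risk
\[
\E\,\ell(\hat f(x),y)-\inf_D\E_{P\sim Q}\inf_{\|\theta\|\le B}\E_{(x,y)\sim P}\,\ell(\langle\theta,Dx\rangle,y)
\]
is at most the bound in that corollary.
\end{cor}
\begin{proof}
The matrix $S_t$ is independent of task $t$. So the first term is the expected average loss of SD-LL. Take expectations in Corollary \ref{c:dict}, and use that the expectation of an infimum is at most the infimum of the expectations.
\end{proof}

\section{STATISTICAL LIMITS}\label{s:stat}

This section and the next use the standard setting. A lower bound means that each learner, possibly randomized, has at least the stated expected regret on some fixed data sequence.

\begin{thm}\label{t:stat}
\begin{enumerate}
\item[(i)] In every dimension, some learner, not necessarily efficient, has
\[
\Reg\le\frac{K\log(4m)+1}{m}+4\sqrt{\frac K{mT}}.
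\]
\item[(ii)] If $d\ge\sqrt{KmT}$, every learner has $\Reg\ge\frac18\sqrt{K/(mT)}$.
\item[(iii)] If $d\ge K$, every learner has $\Reg\ge c\min\{K/m,(K/m^2)^{1/3}\}$.
\item[(iv)] If $d\ge m$, every learner has $\Reg^{\rm conv}\ge c(K/m^2)^{1/3}$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{s:proofs}. Part (ii) with $T=1$ shows that separate learning cannot beat $\sqrt{K/m}$. Parts (ii) and (iii) show that SD-LL is minimax optimal when $m\le K^2$ or $T\le(Km)^{1/3}$. By (ii) and (iv), it is minimax optimal against the convex hull for all $K,m,T$. Thus no better rate can come from competing with a convex class that contains $\mathcal W$.

\section{COMPUTATIONAL LIMITS}\label{s:comp}

We now rule out a much wider family of methods. The argument passes through a detection problem.

\subsection{A Hidden Subspace}

Fix integers with $\max\{K,2\}\le n\le(d-1)/2$, and put $p=d-1$. We observe $T$ pairs $(g_t,\Pi_t)$. The $g_t$ are independent uniform unit vectors, and $\Pi_t$ is the orthogonal projector onto an $n$-dimensional subspace of $g_t^\perp$.

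Under $\PP_0$, these subspaces are uniform and independent given the $g_t$.

Under $\PP_1$, we draw one uniform $K$-dimensional subspace $U$, independently of the $g_t$. Write $P_U$ for its projector and set
\[
q_t=\|P_Ug_t\|^2,\qquad v_t=\frac{P_Ug_t-q_tg_t}{\sqrt{q_t(1-q_t)}}.
\]
Then $v_t$ is a unit vector orthogonal to $g_t$, and
\begin{equation}\label{e:u}
u_t:=\sqrt{q_t}\,g_t+\sqrt{1-q_t}\,v_t=P_Ug_t/\sqrt{q_t}\ \in U.
\end{equation}
Independently for each $t$, draw $b_t^0$ uniformly in $[0,K/(16d)]$. Let $b_t$ equal $b_t^0$ or $2n/p-b_t^0$, each with probability $1/2$. Finally, draw $\Pi_t$ uniformly subject to $\Pi_tg_t=0$ and $\|\Pi_tv_t\|^2=b_t$.

In the learning problem, the inputs of task $t$ will span $g_t$ and the range of $\Pi_t$, and its regression vector will be parallel to $g_t$. When $b_t$ is small, a multiple of $u_t$ fits the task well. The tasks with large $b_t$ restore the null value $\E b_t=n/p$, which hides $U$.

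\begin{thm}\label{t:ld}
There is an absolute constant $C_0$ with the following property. Let $\Delta\ge1$, and suppose that $\delta:=C_0\Delta^{16}\sqrt T\,n/(Kd)\le1$. Then every polynomial $f$ of degree at most $\Delta$ in the observations satisfies
\[
|\E_1f-\E_0f|\le\delta\,(\E_0f^2)^{1/2}.
\]
\end{thm}

The proof is in Appendix \ref{s:proofs}. The low-degree heuristic \cite{Hop18,KWB22} leads from this theorem to the following statement.

\begin{conj}\label{conj}
Fix $\epsilon>0$. Along any sequence of parameters with $d\to\infty$ and $\sqrt T\,n/(Kd)\le d^{-\epsilon}$, every randomized polynomial-time test, possibly non-uniform, has $\PP_1({\rm accept})-\PP_0({\rm accept})\to0$.
\end{conj}

We do not derive this conjecture from a standard cryptographic assumption, and the heuristic has known exceptions in other models \cite{BHJK25}.

\subsection{Bounding the Regret from Below}

Say that a learner has degree $\Delta$ if, whenever its random seed and the labels are fixed, each prediction is a polynomial of degree at most $\Delta$ in all inputs seen so far. Its dependence on the labels and its running time are unrestricted.

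\begin{thm}\label{t:comp}
Fix $\epsilon>0$. For all sufficiently large $m$, all $K\le m$ and all $T$, there is a dimension $d\le m^2$ in which every learner of degree at most $m^{\epsilon/17}$ has
\begin{equation}\label{e:lower}
\Reg\ge c\Bigl(\frac K{m^2}\Bigr)^{1/3}\min\Bigl\{1,\frac K{m^\epsilon\sqrt T}\Bigr\}^{1/3}.
\end{equation}
Under Conjecture \ref{conj}, every polynomial-time learner also satisfies \eqref{e:lower} once $m$ is large enough, depending on $\epsilon$ and the learner.
\end{thm}

Together with Theorem \ref{t:stat}(ii), this shows that Corollary \ref{c:dict} is optimal up to a constant among these learners whenever $T\le K^2m^{-2\epsilon}$. It also gives a quadratic gap in the number of tasks. When $m$ is polynomially larger than $K^2$, about $m/K$ tasks suffice statistically to reach regret $K\log(m)/m$. These learners need $(m/K)^{2-o(1)}$.

\section{CONCLUDING REMARKS}

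One rank-one update per task improves the worst-case rate of lifelong regression from $m^{-1/2}$ to $m^{-2/3}$. The new exponent is exact for the convex relaxation. For $T$ polynomially below $K^2$, low-degree learners cannot improve on it, and under Conjecture \ref{conj} no polynomial-time learner can.

The main question left open concerns $T\gg K^2$, where \eqref{e:lower} falls below $(K/m^2)^{1/3}$ by a factor of about $(T/K^2)^{1/6}$. Even for one atom, we do not know whether polynomial time and polynomially many tasks allow an exponent better than $2/3$.

\begin{thebibliography}{99}\small
\bibitem{AMP} P. Alquier, T. T. Mai, M. Pontil. Regret bounds for lifelong learning. AISTATS, 2017. arXiv:1610.08628.
\bibitem{AW} K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. Machine Learning, 2001.
\bibitem{Bai23} K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. COLT, 2023.
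\bibitem{BBV15} M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for lifelong learning and autoencoding. COLT, 2015.
\bibitem{BKW20} A. Bandeira, D. Kunisky, A. Wein. Computational hardness of certifying bounds on constrained PCA problems. ITCS, 2020.
\bibitem{BHJK25} R.-D. Buhai, J.-T. Hsieh, A. Jain, P. Kothari. The quasi-polynomial low-degree conjecture is false. 2025.
\bibitem{Bul19} B. Bullins, E. Hazan, A. Kalai, R. Livni. Generalize across tasks: efficient algorithms for linear representation learning. ALT, 2019.
\bibitem{CLV22} X. Cao, W. Liu, S. Vempala. Provable lifelong learning of representations. AISTATS, 2022.
\bibitem{Den18} G. Denevi, C. Ciliberto, D. Stamos, M. Pontil. Incremental learning-to-learn with statistical guarantees. UAI, 2018.
\bibitem{Den19} G. Denevi, D. Stamos, C. Ciliberto, M. Pontil. Online-within-online meta-learning. NeurIPS, 2019.
\bibitem{DDF26} S. Ding, F. Du, C. Fang. Near-optimal and efficient first-order algorithm for multi-task learning with shared linear representation. arXiv:2605.00473.
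\bibitem{Hop18} S. Hopkins. Statistical inference and the sum of squares method. PhD thesis, Cornell, 2018.
\bibitem{KSF} S. Kakade, M. Seeger, D. Foster. Worst-case bounds for Gaussian process models. NIPS, 2005.
\bibitem{Kho19} M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.
\bibitem{KR11} B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
\bibitem{KMW24} D. Kunisky, C. Moore, A. Wein. Tensor cumulants for statistical inference on invariant distributions. FOCS, 2024.
\bibitem{KWB22} D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. 2019.
\bibitem{LV} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Structures and Algorithms, 2007.
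\bibitem{MP13} A. Maurer, M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. COLT, 2013.
\bibitem{Shor} N. Shor. Minimization Methods for Non-Differentiable Functions. Springer, 1985.
\bibitem{TJJ21} N. Tripuraneni, C. Jin, M. Jordan. Provable meta-learning of linear representations. ICML, 2021.
\bibitem{Vovk} V. Vovk. Competitive on-line statistics. International Statistical Review, 2001.
\bibitem{You18} N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi, G. Anagnostopoulos. Local Rademacher complexity-based learning guarantees for multi-task learning. JMLR, 2018.
\bibitem{ZWJ14} Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.
\end{thebibliography}

\appendix
\section{Proofs}\label{s:proofs}

\subsection{Statistical bounds}

\begin{lem}\label{l:sign}
Let $s$ be a uniform sign. Given $s$, let $y_1,\dots,y_r\in\{\pm1\}$ be independent with mean $s\mu$. Then $\sum_{i=1}^r\E\bigl[\E(s\mu\mid y_{<i})^2\bigr]\le r^2\mu^4$.
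\end{lem}
\begin{proof}
Pinsker's inequality and conditional independence give
\[
\E[\E(s\mid y_{<i})^2]\le2I(s;y_{<i})\le2(i-1)I(s;y_1)\le2(i-1)\mu^2 .
\]
Multiply by $\mu^2$ and sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:stat}]
(i) For any prior $\pi$ on predictors and any distribution $\rho$, Vovk's aggregating algorithm has total square loss at most the $\rho$-average loss plus $2\,{\rm KL}(\rho,\pi)$ \cite{Vovk}. Under $\pi$, let $D$ have independent $\mathcal N(0,\sigma^2)$ entries, and let the $\theta_t$ be independent and uniform in the ball of radius $2$. Given a comparator $(D^*,\theta_t^*)$, define $\rho$ by recentring $D$ at $D^*$ and taking $\theta_t$ uniform within distance $m^{-1/2}$ of $\theta_t^*$. Then
\[
2\,{\rm KL}(\rho,\pi)=K/\sigma^2+TK\log(4m).
\]
Under $\rho$, each $\langle\theta_t,Dx\rangle$ has mean $\langle\theta_t^*,D^*x\rangle$ and variance at most $1/m+4\sigma^2$. Take $\sigma^2=\frac12\sqrt{K/(mT)}$.

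For the lower bounds, present each of $n$ orthonormal inputs $r$ times. Give it binary labels of mean $\pm(2r)^{-1/2}$, with an independent uniform sign for each input. Pad unused rounds with $x=0$, $y=0$. The regression vector $w$ has $\|w\|^2=n/(2r)$. By Lemma \ref{l:sign}, the expected total regret to $w$ is at least $n(1/2-1/4)=n/4$. It remains to choose parameters for which the comparator is admissible.

(ii) Spread one copy of the construction over all rounds, with $n=\lfloor\sqrt{KmT}\rfloor$ and $r=\lfloor mT/n\rfloor$. Then $\|w\|^2\le n^2/(mT)\le K$. So $w$ is admissible for the dictionary whose atoms all equal $w/\|w\|$.

(iii) Use the same inputs and fresh signs in each task, with $n=\lfloor\min\{K,(Km/2)^{1/3}\}\rfloor$ and $r=\lfloor m/n\rfloor$. Then $\|w_t\|^2\le n^2/m\le K/(2n)\le\lfloor K/n\rfloor$. So the $w_t$ are admissible for a dictionary containing $\lfloor K/n\rfloor$ copies of each input.

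(iv) If $m<K^2$, use (iii). Otherwise proceed as in (iii) with $n=\lfloor(Km)^{1/3}\rfloor\ge K$, so that $\|w_t\|^2\le K/n$. Let $D$ consist of a uniform subset of $K$ inputs, and put $\theta_t=(n/K)Dw_t$. Then $\|\theta_t\|^2=(n/K)\|w_t\|^2\le1$ and $\E_DD^\top\theta_t=w_t$. Thus $(w_t)$ is in the convex hull of $\mathcal W$.
\end{proof}

\subsection{The low-degree bound}

We use three classical facts.
\begin{itemize}
\item \emph{Remez's inequality.} If $\psi$ is a univariate polynomial of degree at most $J$ and $A$ is a measurable subset of an interval $I$, then $\sup_I|\psi|\le(4|I|/|A|)^J\sup_A|\psi|$.
\item A polynomial in several vectors that is invariant under the orthogonal group is a polynomial in their inner products, of at most half the degree.
\item The Gram matrix $G$ of $k$ independent uniform unit vectors in $\R^l$, $l>k$, has density proportional to $(\det G)^{(l-k-1)/2}$ in its off-diagonal entries.
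\end{itemize}

\begin{lem}\label{l:extra}
Let $Y$ have a log-concave density $\varphi$ on $\R^l$, and suppose that $\varphi(y)\ge\frac12\sup\varphi$. Every polynomial $\psi$ of degree at most $J$ satisfies $|\psi(y)|\le4(8l)^J\E|\psi(Y)|$.
\end{lem}
\begin{proof}
Log-concavity gives $\varphi((1-s)x+sy)\ge\varphi(x)/2$ for $s\in[0,1]$. For $s\le1/(2l)$, the density of $(1-s)Y+sy$ is therefore at most $2(1-s)^{-l}\varphi\le4\varphi$. So the polynomial $s\mapsto\E\psi((1-s)Y+sy)$ is bounded by $4\E|\psi(Y)|$ on $[0,1/(2l)]$. Apply Remez's inequality on $[0,1]$ and set $s=1$.
\end{proof}

Extend $\PP_0$ by drawing the $v_t$ independently and uniformly on the unit spheres of $g_t^\perp$, and then drawing $\Pi_t$ from $v_t$ as under $\PP_1$. By rotation invariance, the law of the observations is unchanged. The two models now differ only in the joint law of the $v_t$ given the $g_t$.

The next lemma measures how much $\Pi$ reveals about $v$. Fix $g$, and let $\mathcal A\phi(v)=\E[\phi(\Pi)\mid v]$. Let $\mathcal H_j$ be the spherical harmonics of degree $j$ on the unit sphere of $g^\perp$. These are inequivalent irreducible representations of $O(p)$. As $\mathcal A\mathcal A^*$ is self-adjoint and commutes with $O(p)$, it acts on $\mathcal H_j$ as a scalar $\lambda_j\ge0$, with $\lambda_0=1$.

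\begin{lem}\label{l:chan}
We have $\lambda_j=0$ for odd $j$, and $\lambda_2=0$. For $2\le h\le p/2$, we have $\lambda_{2h}\le(Ch^2n/d^2)^h$.
\end{lem}
\begin{proof}
Fix $\Pi$. Summing over an orthonormal basis of $\mathcal H_j$, and using rotation invariance, gives
\[
\lambda_j\dim\mathcal H_j=\sup\{\E_0[Y(v)\mid\Pi]^2:\ Y\in\mathcal H_j,\ \|Y\|_2=1\}.
\]
Averaging $Y$ over the stabilizer of $\Pi$ preserves this conditional expectation and does not increase the norm. For odd $j$ the average is zero. For $j=2h$ it is a polynomial $\psi(\|\Pi v\|^2)$ with $\deg\psi\le h$, and the conditional expectation is $\E\psi(b_t)$.

For a uniform $v$ independent of $\Pi$, the variable $\beta=\|\Pi v\|^2$ has law ${\rm Beta}(n/2,(p-n)/2)$, and $\E\psi(\beta)^2\le1$. Its mean is $\mu=n/p=\E b_t$. If $h=1$, then $\psi$ is affine, so $\E\psi(b_t)=\E\psi(\beta)=0$.

In general, $\beta$ is log-concave with variance $\sigma^2\ge n/(2p^2)$, and its density is at most $1/\sigma$ \cite[Lemma 5.5]{LV}. By Chebyshev's inequality, the set where $|\beta-\mu|\le2\sigma$ and $|\psi(\beta)|\le2$ has probability at least $1/2$. Hence it has length at least $\sigma/2$. Remez's inequality on $[-2\sigma,2\mu+2\sigma]$ gives $|\psi|\le(C\sqrt n)^h$ on $[0,2\mu]$, which contains $b_t$. Finally, multilinear monomials are harmonic, so $\dim\mathcal H_{2h}\ge\binom p{2h}\ge(p/2h)^{2h}$.
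\end{proof}

The second lemma measures the dependence that $U$ creates among the $v_t$.

\begin{lem}\label{l:dep}
Let $1\le k\le H\le(d-2)/2$. Let $F$ be a polynomial of degree at most $2H$ in $v_1,\dots,v_k$, with coefficients depending on $g_1,\dots,g_T$. Then
\[
(\E_1F)^2\le(CH^{14}d/K)^H\,\E_0F^2.
\]
\end{lem}
\begin{proof}
Given the $g_t$, a single $v_t$ has the same law in both models. So we may assume $k\ge2$.

Condition on the $g_t$, and let $E={\rm span}(g_1,\dots,g_k)$. Both laws of $(v_1,\dots,v_k)$ are invariant under the simultaneous action of $O(E^\perp)$. We may therefore replace $F$ by its average under this group. It is then a polynomial $\psi(M,\gamma)$ in
\[
M_s=P_Ev_s\in E\cap g_s^\perp,\qquad\gamma_{st}=\langle v_s,v_t\rangle\quad(s<t\le k).
\]
Its degree is at most $2H$ when coordinates of $M$ have weight one and those of $\gamma$ have weight two. There are $l\le\frac32k^2$ variables.

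\emph{The null density.} Let $\Gamma$ be the Gram matrix of the $v_s$, and write $M$ as a $k\times k$ matrix in an orthonormal basis of $E$. Under $\PP_0$, the $M_s$ are independent, with densities proportional to $(1-\|M_s\|^2)^{(d-k-2)/2}$. The normalized components of the $v_s$ in $E^\perp$ are uniform, and independent of each other and of $M$. Passing from their Gram matrix to $\gamma$ has Jacobian $\prod_s(1-\|M_s\|^2)^{-(k-1)/2}$. Thus $(M,\gamma)$ has density
\[
\varphi(M,\gamma)\propto\det(\Gamma-M^\top M)^{(d-2k-1)/2}
=\det\begin{pmatrix}I&M\\M^\top&\Gamma\end{pmatrix}^{(d-2k-1)/2}
\]
where this matrix is positive definite. The density is log-concave and is largest at the origin.

Write the block matrix as $I+\Xi$, with $\tr\Xi=0$. If $\|M\|_F^2+\|\gamma\|^2\le1/(4d)$, then $\log\det(I+\Xi)\ge-\|\Xi\|_F^2\ge-1/(2d)$, so $\varphi\ge\frac12\varphi(0)$. On this ball, Lemma \ref{l:extra} gives
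\[
|\psi|\le4(12k^2)^{2H}\E_0[F^2\mid g]^{1/2}.
\]

\emph{Extrapolation.} For arbitrary $(M,\gamma)$, put $Z=1+d\|M\|_F^2+\sqrt d\,\|\gamma\|$. The point $(\tau M,\tau^2\gamma)$ lies in the ball when $\tau^2\le1/(8Z)$. As a function of $\tau$, $\psi(\tau M,\tau^2\gamma)$ is a polynomial of degree at most $2H$. Remez's inequality yields
\[
|\psi(M,\gamma)|\le(Ck^4Z)^H\E_0[F^2\mid g]^{1/2}.
\]
By Cauchy--Schwarz, $(\E_1F)^2\le(Ck^4\|Z\|_{2H})^{2H}\E_0F^2$, where the norm is that of $L^{2H}(\PP_1)$.

\emph{The planted moments.} A coordinate of a uniform unit vector in $\R^j$ has $L^{2i}$ norm at most $\sqrt{2i/j}$. Since each $v_s$ is uniform given the $g_t$, the variable $d\|M\|_F^2$ has $L^{2H}$ norm at most $8k^2H$.

Given $U$, write $g_s=\sqrt{q_s}\,u_s+\sqrt{1-q_s}\,u_s'$. The $u_s$ and $u_s'$ are independent uniform unit vectors in $U$ and $U^\perp$, and $v_s=\sqrt{1-q_s}\,u_s-\sqrt{q_s}\,u_s'$. Hence $|\gamma_{st}|\le|\langle u_s,u_t\rangle|+|\langle u_s',u_t'\rangle|$. As $K\le d/2$, this gives $\|\gamma_{st}\|_{2H}\le2\sqrt{2H/K}$. Therefore $\|Z\|_{2H}\le Ck^2H\sqrt{d/K}$, and the claim follows from $k\le H$.
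\end{proof}

\begin{proof}[Proof of Theorem \ref{t:ld}]
Since $n\ge K$, the hypothesis implies $d\ge C_0\Delta$. For large $C_0$, the degree restrictions in Lemmas \ref{l:chan} and \ref{l:dep} are therefore met below.

Let $F=\E[f\mid g,v]$, which is the same function in both models. For fixed $g$, expand it in products of spherical harmonics of the $v_t$. A polynomial of degree $e$ in $\Pi_t$ contributes only harmonics of degree at most $2e$. Indeed, rotations of a plane act on such polynomials with frequencies at most $2e$, whereas $\mathcal H_j$ contains frequency $j$. By Lemma \ref{l:chan},
\[
F=\sum_{\mathbf h}F_{\mathbf h},\qquad F_{\mathbf h}\in\bigotimes_t\mathcal H_{2h_t},\qquad h_t\in\{0,2,3,\dots\},\quad|\mathbf h|:=\sum_th_t\le\Delta.
\]
Both sides are continuous in $v$, so the identity holds pointwise.

Still for fixed $g$, let $f_{\mathbf h}$ be the projection of $f$ onto $\bigotimes_t\mathcal A^*\mathcal H_{2h_t}$. These spaces are mutually orthogonal, so
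\[
\sum_{\mathbf h}\E_0f_{\mathbf h}^2\le\E_0f^2,\qquad
\E_0F_{\mathbf h}^2=\Bigl(\prod_t\lambda_{2h_t}\Bigr)\E_0f_{\mathbf h}^2.
\]
The term $\mathbf h=0$ has expectation $\E_0f$ in both models. Every other term involves at most $|\mathbf h|$ of the $v_t$, so Lemmas \ref{l:chan} and \ref{l:dep} give
\[
(\E_1F_{\mathbf h})^2\le\xi^{|\mathbf h|}\,\E_0f_{\mathbf h}^2,\qquad\xi=C\Delta^{16}\frac n{Kd}.
\]
Choose $C_0$ so that $2\sqrt T\xi\le\delta$. Because $h_t=1$ never occurs,
\[
\sum_{\mathbf h\ne0}\xi^{|\mathbf h|}\le(1+2\xi^2)^T-1\le4T\xi^2\le\delta^2.
\]
Cauchy--Schwarz over $\mathbf h$ finishes the proof.
\end{proof}

\subsection{From learning to detection}

\begin{proof}[Proof of Theorem \ref{t:comp}]
Let $\kappa=\lceil m^\epsilon\sqrt T/K\rceil$. It suffices to prove the bound $c(K/(\kappa m^2))^{1/3}$. If $\kappa>m/K^2$, this follows from Theorem \ref{t:stat}(iii). Otherwise set
\[
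n=\lceil16(Km/\kappa)^{1/3}\rceil,\qquad d=2\kappa n+1,\qquad
r=\Bigl\lfloor\frac m{n+1}\Bigr\rfloor,\qquad\alpha^2=\frac K{8d}.
\]
For large $m$, we have $16K\le n\le17\sqrt m$, $m^{1/3}\le d\le m^2$ and $m/(4n)\le r\le m/n$. Moreover,
\begin{equation}\label{e:par}
n^2d\ge2^{13}Km,\qquad\frac{\sqrt T\,n}{Kd}\le m^{-\epsilon}\le d^{-\epsilon/2}.
\end{equation}

\emph{The tasks.} Form the matrix whose rows are $g_t$ followed by a uniform orthonormal basis of the range of $\Pi_t$. Multiply it on the left by an independent uniform $O_t\in O(n+1)$. The resulting rows are orthonormal. Their inner products with $g_t$ are the entries $\phi_{t,l}$ of the first column of $O_t$.

Present row $l$ as an input $r$ times, with independent labels in $\{\pm1\}$ of mean $\alpha\phi_{t,l}$. Pad the task with zeros. Let $\mu_{t,i}$ be the label mean in round $(t,i)$, and put
\[
V=\sum_{t,i}\mu_{t,i}^2=Tr\alpha^2,\qquad
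A_1=\sum_{t,i}\mu_{t,i}\hat y_{t,i},\qquad A_2=\sum_{t,i}\hat y_{t,i}^2.
\]
The learner's expected gain over the zero predictor is $\E(2A_1-A_2)$.

Suppose that its expected compound regret is at most $V/(32mT)$ under both $\PP_0$ and $\PP_1$. We will derive a contradiction. This proves the theorem, since
\[
\frac V{32mT}\ge\frac K{1024\,nd}\ge c\Bigl(\frac K{\kappa m^2}\Bigr)^{1/3}.
\]

\emph{Under $\PP_1$.} Take an orthonormal basis of $U$ as the dictionary. We have $\E q_t=K/d$ and $\E q_t^2\le3(K/d)^2$, so the Paley--Zygmund inequality gives $\PP_1(q_t\ge\alpha^2)\ge1/4$. Independently, $b_t\le\alpha^2/2$ with probability at least $1/2$.

When both events hold, choose $w_t=\alpha u_t/\sqrt{q_t}$, which has norm at most one. By \eqref{e:u}, its projection onto the span of the inputs is within squared distance $b_t$ of $\alpha g_t$. Its expected gain over zero is thus at least $r\alpha^2/2$. Otherwise choose $w_t=0$. This comparator gains at least $V/16$ in expectation, and hence
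\begin{equation}\label{e:gain}
\E_1(2A_1-A_2)\ge V/32,\qquad\E_1A_1\ge V/64.
\end{equation}

\emph{Under $\PP_0$.} The inputs are now independent of the $O_t$. Given all inputs, all $|\phi_{t,l}|$ and the learner's seed, the signs of the $\phi_{t,l}$ are independent and uniform. Let $\bar\mu_{t,i}$ be the conditional mean of $\mu_{t,i}$ given these variables and the earlier labels. Since $\E\sum_l\phi_{t,l}^4=3/(n+3)$, Lemma \ref{l:sign} and \eqref{e:par} give
\[
\E_0\sum_{t,i}\bar\mu_{t,i}^2\le\frac{3Tr^2\alpha^4}{n+3}\le\frac{3Km}{8n^2d}\,V\le2^{-14}V.
\]
Consequently, for any sequential predictions, even ones that use the $|\phi_{t,l}|$,
\begin{equation}\label{e:null}
\E_0A_1\le\frac1{128}\sqrt{V\,\E_0A_2}.
\end{equation}

\emph{Low-degree learners.} Comparison with zero gives $\E_0A_2\le V/32+2\E_0A_1$. With \eqref{e:null}, this implies $\E_0A_2\le V$. It follows that $\E_0A_1\le V/128$ and $\E_0A_1^2\le V\E_0A_2\le V^2$.

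The seed, the $O_t$ and the labels are jointly independent of the observations $(g_t,\Pi_t)$. Fix them, and average $A_1$ over the bases chosen for the ranges of the $\Pi_t$. By orthogonal invariance, the result is a polynomial in the observations of degree at most $m^{\epsilon/17}$. Apply Theorem \ref{t:ld}, and then average over the fixed variables. By \eqref{e:par},
\[
V/128\le\E_1A_1-\E_0A_1\le C_0m^{-\epsilon/17}V,
\]
which is false for large $m$.

\emph{Polynomial-time learners.} A test can generate the tasks from the observations, run the learner, and clip each prediction to $[-|\mu_{t,i}|,|\mu_{t,i}|]$. Since $T\le d^2$ and $m\le d^3$, this takes time polynomial in $d$.

Clipping cannot decrease $2\mu_{t,i}\hat y_{t,i}-\hat y_{t,i}^2$, so \eqref{e:gain} still holds for the clipped predictions. For them $A_2\le V$ and $|A_1|\le V$, and \eqref{e:null} gives $\E_0A_1\le V/128$. The test that accepts with probability $(1+A_1/V)/2$ has advantage at least $1/256$. If this happened for infinitely many $m$, then \eqref{e:par} would contradict Conjecture \ref{conj}.
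\end{proof}

\end{document}
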